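\documentclass{article}

\usepackage[margin=1.35in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[bookmarks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Orth}{O}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\tR}{\underline{R}}
\newcommand{\tQ}{\underline{Q}}
\newcommand{\nQ}{\tilde{Q}}
\newcommand{\dQ}{\Delta Q}
\newcommand{\Rinit}{R^{(0)}}
\newcommand{\Ropt}{R^{*}}
\newcommand{\Yopt}{Y^{*}}
\newcommand{\dS}{d_{\mathcal{S}}}
\newcommand{\round}{\Pi_{\mathcal{S}}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
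\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}{Problem}

\title{A Short Proof of the Guarantees for Spectral Initialization
in Rotation Averaging and Pose-Graph SLAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bounds of Doherty, Rosen and
Leonard for spectral initialization in rotation averaging and pose-graph
simultaneous localization and mapping (SLAM). The original proof identifies the
solutions of a relaxed problem with eigenvectors and applies a Davis--Kahan
theorem. Ours uses no eigenvector perturbation theory: it exchanges one row of
the relaxed solution for a row of the ground truth and compares the two costs.
The same comparison bounds the error of the maximum likelihood estimator, with
the constant $8$ reduced to $2\sqrt2$. We also show that the spectral bound
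needs an orientation condition, which the original proof assumes implicitly. We
prove the bound under that condition, and with the original constant under an
alternative condition that can be enforced from the data alone.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Rotation averaging asks for $n$ rotations of $\R^d$, given noisy measurements of
some of their ratios. Pose-graph SLAM takes the same form once the translations
are eliminated. Both problems are nonconvex, so local solvers need a good
starting point. Doherty, Rosen and Leonard \cite{drl} obtain one, $\Rinit$, by
solving a spectral relaxation and rounding the solution to rotations. Their main
theorem \cite[Theorem 4]{drl} bounds its distance from the ground truth $\tR$:
\begin{equation}\label{eq:drl}
  \dS(\tR,\Rinit) \le \frac{4\sqrt{2dn}\,\|\dQ\|_2}{\lambda_{d+1}(\tQ)}.
\end{equation}
Here $\tQ$ is the noiseless data matrix and $\dQ$ is its perturbation.

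In this work we derive \eqref{eq:drl} from an \emph{exchange argument}. A
singular value decomposition pairs the rows of the relaxed solution with those
of the ground truth. Any one row can be replaced by its partner without
violating the constraints, so it cannot cost more than its partner. But a unit
row at angle $\theta$ from its partner pays at least
$\lambda_{d+1}(\tQ)\sin^2\theta$ in noiseless cost, and gains at most
$2\|\dQ\|_2\sin\theta$ from the noise. This bounds $\sin\theta$, and rounding at
most doubles the resulting error. Summing the same comparison over the rows
handles the maximum likelihood estimator.

The statement of \eqref{eq:drl} needs one correction. It is asserted in
\cite{drl} for every minimizer of the relaxation, but a reflected minimizer is
again a minimizer, and its rounding can be far from the truth however small the
noise is. We prove \eqref{eq:drl}, with $4$ in place of $4\sqrt2$, for all
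minimizers oriented like the ground truth; these include all those to which the
original argument applies. We also prove \eqref{eq:drl} as written when the
orientation is selected from the data. Neither result restricts the noise level.

Section \ref{sec:related} reviews earlier proofs. Sections \ref{sec:prelim} and
\ref{sec:spectral} describe the problem and the estimator, Section
\ref{sec:main} presents the results, and Section \ref{sec:examples} gives two
examples. The whole proof of \eqref{eq:drl} consists of the two lemmas in
Section \ref{sec:main} and Appendix \ref{app:spectral}.

\section{Related work}\label{sec:related}

The proof in \cite{drl} first characterizes the relaxed minimizers through the
critical points of a Rayleigh quotient on a Stiefel manifold. It then quotes the
Davis--Kahan variant of Yu, Wang and Samworth \cite{yws}, which in turn rests on
Weyl's inequality, a lower bound for a Sylvester operator and a Procrustes
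alignment. The maximum likelihood estimator is treated by a separate argument.
Recent work of Guzel, McRae and Zhang \cite{gmz} gives related guarantees for
phases, with a different measure of the perturbation and for small noise.

A second approach compares the total cost of an estimate with that of the ground
truth. It is used for phase synchronization by Bandeira, Boumal and Singer
\cite{bbs} and by Boumal \cite{boumal}, from whom we take the factorization of
the noise term as a difference times a sum. In its usual form this approach
falls short of \eqref{eq:drl}. For example, the bound of Zhu, Li and So
\cite[Lemma 6.6]{zls} for complete measurement graphs has constant $8$ in our
normalization. The closest precedent for our argument is the curvature lemma of
Vu and Lei \cite[Lemma 4.2 and Corollary 4.1]{vulei}, which compares total costs
to bound a sum of squared sines of principal angles. Our Lemma \ref{lem:compare},
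summed over the rows, is an estimate of that kind. The exchange lets us apply it
to a single row. This controls the largest angle directly, and saves the factor
$\sqrt2$ that we later spend on selecting the orientation from the data.

The bounds on angles that we obtain along the way are classical, as is the use
of planes spanned by principal vectors; see Davis \cite{davis}, Davis and Kahan
\cite{dk}, and \cite[Remark 2.9]{seelmann}. The fact that rounding at most
doubles a distance, even after rescaling, appears in Liu, Yue and So
\cite[Lemma 2]{lys}. Our Lemma \ref{lem:average} is a form of the usual identity
between variance and mean squared pairwise distance.

Finally, the reflection ambiguity is known in the synchronization literature.
Gao and Zhang \cite{gz} address it by a change of sign, and the selection rule
we analyze is that of Liu, Li and So \cite[Algorithm 2]{resync}, who study it
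under a random corruption model. Our contribution is the short route through
these ideas, together with the resulting constants. None of the cited results is
used in our proofs.

\section{Preliminaries and formulation}\label{sec:prelim}

\subsection{Notation and preliminaries}

\paragraph{Linear algebra:}
Vectors are rows. We write $\ip{A}{B}=\tr(AB\T)$, and use $\|\cdot\|$ for the
associated Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm.
Eigenvalues are listed in increasing order.

\paragraph{Rotations and orbit distance:}
Let $d,n\ge2$. We regard $X=(X_1,\dots,X_n)\in\SO(d)^n$ as a $d\times dn$
matrix, so that
\[
  \SO(d)^n\subset\calY\triangleq\{Y\in\R^{d\times dn}\mid YY\T=nI_d\}.
\]
Every element of $\calY$ has squared norm $dn$. Errors are measured up to a
common rotation, by
\[
  \dS(X,Z)\triangleq\min_{G\in\SO(d)}\|X-GZ\|=\dS(Z,X).
\]

\subsection{Problem formulation}

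Let $\tR\in\SO(d)^n$ be the ground truth and $\calK$ its row space. As in
\cite{drl}, the noiseless data matrix $\tQ\in\R^{dn\times dn}$ is symmetric and
satisfies
\begin{equation}\label{eq:hyp}
  \tQ\succeq0,\qquad \tR\,\tQ=0,\qquad
  \lambda\triangleq\lambda_{d+1}(\tQ)>0.
\end{equation}
These are our only assumptions on $\tQ$. They hold for rotation averaging and
pose-graph SLAM on a connected graph \cite[Appendix C.3]{sesync}. They say that
the kernel of $\tQ$ is $\calK$ and that its other eigenvalues are at least
$\lambda$, whence
\begin{equation}\label{eq:gap}
  x\tQ x\T\ge\lambda\dist(x,\calK)^2\qquad\text{for all }x\in\R^{dn}.
\end{equation}
The observed matrix $\nQ=\tQ+\dQ$ may be any symmetric matrix. We put
\[
  \delta\triangleq\|\dQ\|_2,\qquad \eps\triangleq\delta/\lambda,\qquad
  q(x)\triangleq x\nQ x\T,\qquad F(Y)\triangleq\tr(Y\nQ Y\T).
\]

\begin{problem}[Maximum likelihood estimation]\label{prob:mle}
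Minimize $F(X)$ over $X\in\SO(d)^n$.
\end{problem}

\section{Spectral methods for initialization}\label{sec:spectral}

\begin{problem}[Spectral relaxation]\label{prob:relax}
Minimize $F(Y)$ over $Y\in\calY$.
\end{problem}

In practice Problem \ref{prob:relax} is solved by computing eigenvectors of
$\nQ$, but we use only the minimality of its solution $\Yopt$. The spectral
initialization is $\Rinit=\round(\Yopt)$, where $\round$ replaces each
$d\times d$ block by a nearest rotation, with ties broken arbitrarily. Since the
norm is constant on $\SO(d)^n$,
\begin{equation}\label{eq:round}
  \ip{\round(Y)}{Y}\ge\ip{Z}{Y}\qquad\text{for all }Z\in\SO(d)^n.
\end{equation}

Let $J=\Diag(1,\dots,1,-1)$. If $\Yopt$ is a minimizer then so is $J\Yopt$, and
we must choose between them.

\begin{definition}[Orientation]\label{def:orient}
A matrix $Y\in\calY$ is \emph{truth-oriented} if $\det(Y\tR\T)\ge0$. It is
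\emph{data-oriented} if $\|Y-\round(Y)\|\le\|JY-\round(JY)\|$, or equivalently
$\ip{\round(Y)}{Y}\ge\ip{\round(JY)}{JY}$.
\end{definition}

Each property holds for at least one of $\Yopt$ and $J\Yopt$. The second is
enforced by rounding both and keeping the one that moves less. The first is
implicit in \cite[Appendix C.1]{drl}, where $\Yopt$ is taken to be a point of
its $\Orth(d)$-orbit nearest to $\tR$. That choice makes $\Yopt\tR\T$ positive
semidefinite. It does lose generality, because $\round$ does not commute with
reflections (see Section \ref{sec:ex-orient}).

\section{Main results}\label{sec:main}

We begin by pairing the rows of an arbitrary $Y\in\calY$ with those of $\tR$.
Both $Y/\sqrt n$ and $\tR/\sqrt n$ have orthonormal rows, so there is a singular
value decomposition
\begin{equation}\label{eq:svd}
  \tfrac1n Y\tR\T=U\Diag(\cos\theta_1,\dots,\cos\theta_d)V\T,\qquad
  \theta_k\in[0,\pi/2].
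\end{equation}
Let $y_1,\dots,y_d$ be the rows of $U\T Y/\sqrt n$ and $r_1,\dots,r_d$ those of
$V\T\tR/\sqrt n$. Each family is orthonormal, the $r_k$ span $\calK$, and
\begin{equation}\label{eq:pairs}
  \ip{y_k}{r_k}=\cos\theta_k,\qquad \ip{y_l}{r_k}=0\quad(l\ne k).
\end{equation}
Moreover, $F(Y)=n\sum_k q(y_k)$ and $F(\tR)=n\sum_k q(r_k)$. The first lemma
compares the costs of two partners.

\begin{lem}\label{lem:compare}
For every $k$, we have
$q(y_k)-q(r_k)\ge\lambda\sin^2\theta_k-2\delta\sin\theta_k$.
\end{lem}
\begin{proof}
Since $r_k\tQ=0$ and $\dQ$ is symmetric,
\[
  q(y_k)-q(r_k)=y_k\tQ y_k\T+(y_k-r_k)\,\dQ\,(y_k+r_k)\T.
\]
By \eqref{eq:pairs}, $\dist(y_k,\calK)=\sin\theta_k$ and
$\|y_k-r_k\|\,\|y_k+r_k\|=2\sin\theta_k$. Apply \eqref{eq:gap} to the first term
and Cauchy--Schwarz to the second.
\end{proof}

The second lemma supplies an alignment by a rotation. It is not needed for
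truth-oriented minimizers.

\begin{lem}\label{lem:average}
Let $X\in\SO(d)^n$ and $A=\frac1nX\tR\T$. For every $G\in\Orth(d)$,
\[
  \dS(\tR,X)^2\le2n\,(d-\|A\|^2)\le2\,\|X-G\tR\|^2.
\]
\end{lem}
\begin{proof}
For $G\in\Orth(d)$ we have $\|X-G\tR\|^2=2n(d-\ip{A}{G})$. Averaging this
identity over the $n$ rotations $G=X_i\tR_i\T$, whose mean is $A$, gives the
first inequality. The second is a rearrangement of $\|A-G\|^2\ge0$.
\end{proof}

We can now state the main theorem, which is proved in Appendix
\ref{app:spectral}. Its second bound is exactly \eqref{eq:drl}.

\begin{thm}[Error of the spectral initialization]\label{thm:spectral}
Let $\Yopt$ minimize Problem \ref{prob:relax} and let $\Rinit=\round(\Yopt)$.
\begin{enumerate}
\item[(a)] If $\Yopt$ is truth-oriented, then
  $\dS(\tR,\Rinit)\le4\sqrt{dn}\,\eps$.
\item[(b)] If $\Yopt$ is data-oriented, then
  $\dS(\tR,\Rinit)\le4\sqrt{2dn}\,\eps$.
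\end{enumerate}
\end{thm}

The same two lemmas give the remaining main results of \cite{drl}, namely
Theorem 5 and Corollary 6 there, whose constants are $8$ and $8+4\sqrt2$. The
proofs are in Appendices \ref{app:mle} and \ref{app:cor}.

\begin{thm}[Error of the maximum likelihood estimator]\label{thm:mle}
Every minimizer $\Ropt$ of Problem \ref{prob:mle} satisfies
$\dS(\tR,\Ropt)\le2\sqrt{2dn}\,\eps$.
\end{thm}

\begin{cor}\label{cor:both}
In either case of Theorem \ref{thm:spectral},
$\dS(\Rinit,\Ropt)\le6\sqrt{2dn}\,\eps$.
\end{cor}

The rotation-only bound of \cite{drl} is the special case of Theorem
\ref{thm:spectral} in which $\nQ$ is the connection Laplacian of the rotation
measurements.

Finally, moving a row only part of the way toward its partner gives a better
constant. This refinement, proved in Appendix \ref{app:sharp}, is not needed for
the results above.

\begin{prop}\label{prop:sharp}
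The bounds in Theorem \ref{thm:spectral} can be replaced by
$2\sqrt{2dn}\,\eps$ in case (a) and by $4\sqrt{dn}\,\eps$ in case (b).
\end{prop}

\section{Examples}\label{sec:examples}

In both examples $\tR=(I_d,\dots,I_d)$ and $\tQ=I-\frac1n\tR\T\tR$, so that
$\lambda=1$. This is the noiseless rotation averaging matrix of the complete
graph with edge weights $1/n$. Any $X\in\SO(d)^n$ whose blocks sum to zero has
$X\tR\T=0$, and hence $\dS(\tR,X)^2=2dn$.

\subsection{An orientation condition is necessary}\label{sec:ex-orient}

Let $d=n=2$. For $0\le t<1$, put
\[
  Y_t=\Bigl(\Diag\bigl(\sqrt{1+t},-\sqrt{1-t}\bigr),\
            \Diag\bigl(\sqrt{1-t},-\sqrt{1+t}\bigr)\Bigr)\in\calY,
  \qquad \nQ=I-\tfrac12Y_t\T Y_t.
\]
Then $\nQ\succeq0$ and $F(Y_t)=0$, so $Y_t$ is a minimizer. The inner product of
a diagonal matrix $D$ with the rotation through $\phi$ is $\cos\phi\,\tr D$.
Thus for $t>0$ the unique rounding of $Y_t$ is $(I_2,-I_2)$, at distance
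$\sqrt8$ from $\tR$. Yet $Y_0=J\tR$, so $\dQ\to0$ as $t\to0$. Hence
\eqref{eq:drl} cannot hold for all minimizers, with any constant. At $t=0$ the
instance is noiseless, and $(I_2,-I_2)$ is still an admissible rounding.

\subsection{The constant \texorpdfstring{$2\sqrt2$}{2 sqrt 2} is optimal}

Let $n=2^{d-1}$, and let the blocks of $X$ be all the diagonal matrices in
$\SO(d)$. They sum to zero. Take $\nQ=\frac12I$, so that $\eps=\frac12$ and
every feasible point is optimal. Then $X$ solves both problems, is its own
rounding, and is truth-oriented. Its error is $\sqrt{2dn}=2\sqrt{2dn}\,\eps$.
Under the hypotheses \eqref{eq:hyp}, the constants in Theorem \ref{thm:mle} and
in case (a) of Proposition \ref{prop:sharp} therefore cannot be lowered.

\section{Conclusion}

The guarantees of \cite{drl} follow from one inequality between paired rows.
Applied to a single row it bounds the spectral estimator, and summed over the
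rows it bounds the maximum likelihood estimator. With the correct orientation,
the two estimators have the same optimal constant $2\sqrt2$. We have not
determined the best constant for data-oriented minimizers.

\appendix

\section{Proof of the main results}

\subsection{An upper bound for the spectral initialization}\label{app:spectral}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
Apply \eqref{eq:svd} to $Y=\Yopt$, and let $\theta=\max_k\theta_k$.

\emph{Exchange.} By \eqref{eq:pairs}, the family $y_1,\dots,y_d$ stays
orthonormal when $y_k$ is replaced by $r_k$. Scaled by $\sqrt n$, the new rows
form a point of $\calY$ with cost $F(Y)+n(q(r_k)-q(y_k))$. Minimality forces
$q(y_k)\le q(r_k)$ for every $k$, so Lemma \ref{lem:compare} gives
\begin{equation}\label{eq:angle}
  \sin\theta\le2\eps.
\end{equation}

\emph{Rounding.} Put $G=UV\T$ and $c=\cos\theta$. We claim that
\begin{equation}\label{eq:corr}
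  \ip{\Rinit}{Y}\ge\ip{G\tR}{Y}=n\sum_k\cos\theta_k\ge dn\,c.
\end{equation}
Only the first inequality needs comment. If $\det G=1$, it is \eqref{eq:round}.
In case (a) we may assume this: it is automatic if $\det(Y\tR\T)>0$, and
otherwise we can negate a column of $U$ belonging to a zero singular value. In
case (b) with $\det G=-1$, we have $JG\tR\in\SO(d)^n$, so
\[
  \ip{G\tR}{Y}=\ip{JG\tR}{JY}\le\ip{\round(JY)}{JY}\le\ip{\Rinit}{Y}.
\]

By \eqref{eq:corr}, both $Z=\Rinit$ and $Z=G\tR$ satisfy
\[
  \|Z-cY\|^2=dn(1+c^2)-2c\ip{Z}{Y}\le dn\sin^2\theta.
\]
The triangle inequality and \eqref{eq:angle} now give
\begin{equation}\label{eq:final}
  \|\Rinit-G\tR\|\le2\sqrt{dn}\,\sin\theta\le4\sqrt{dn}\,\eps.
\end{equation}
This proves (a), where $G\in\SO(d)$. Part (b) follows from Lemma
\ref{lem:average}.
\end{proof}

\subsection{An upper bound for the maximum likelihood estimator}\label{app:mle}

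\begin{proof}[Proof of Theorem \ref{thm:mle}]
Apply \eqref{eq:svd} to $Y=\Ropt$, and let
$s^2=\sum_k\sin^2\theta_k=d-\|\frac1n\Ropt\tR\T\|^2$, with $s\ge0$. Since
$F(\Ropt)\le F(\tR)$, summing Lemma \ref{lem:compare} over $k$ gives
\[
  \lambda s^2\le2\delta\sum_k\sin\theta_k\le2\delta\sqrt d\,s.
\]
Thus $s\le2\sqrt d\,\eps$, and Lemma \ref{lem:average} yields
$\dS(\tR,\Ropt)^2\le2ns^2\le8dn\,\eps^2$.
\end{proof}

\subsection{An upper bound on the distance between the estimators}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:both}]
Choose $G,H\in\SO(d)$ attaining $\dS(\tR,\Rinit)$ and $\dS(\tR,\Ropt)$. By
Theorems \ref{thm:spectral} and \ref{thm:mle},
\[
  \dS(\Rinit,\Ropt)\le\|G\Rinit-H\Ropt\|
  \le\|G\Rinit-\tR\|+\|\tR-H\Ropt\|\le6\sqrt{2dn}\,\eps.\qedhere
\]
\end{proof}

\section{A partial exchange}\label{app:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
If $\eps\ge\frac12$, Lemma \ref{lem:average} already gives
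$\dS(\tR,\Rinit)^2\le2dn\le8dn\,\eps^2$. So let $\eps<\frac12$, and keep the
notation of Appendix \ref{app:spectral}. By the first inequality in
\eqref{eq:final} and Lemma \ref{lem:average}, it suffices to show that
$\sin\theta\le\sqrt2\,\eps$. We may assume $\theta=\theta_k>0$.

Write $y_k=\cos\theta\,r_k+\sin\theta\,w$, with $w$ a unit vector orthogonal to
$\calK$. For $0\le\phi<\theta$, the unit vector $z=\cos\phi\,r_k+\sin\phi\,w$
lies in the span of $y_k$ and $r_k$. It is therefore orthogonal to every $y_l$
with $l\ne k$, and can be exchanged for $y_k$. As in Lemma \ref{lem:compare},
\begin{align*}
  0\ge q(y_k)-q(z)
  &=(\sin^2\theta-\sin^2\phi)\,w\tQ w\T+(y_k-z)\,\dQ\,(y_k+z)\T\\
  &\ge\sin(\theta-\phi)\,\bigl(\lambda\sin(\theta+\phi)-2\delta\bigr).
\end{align*}
Hence $\sin\psi\le2\eps<1$ for all $\psi\in[\theta,2\theta)$, and by continuity
for $\psi=2\theta$. The interval $[\theta,2\theta]$ thus misses $\pi/2$, which
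forces $\theta<\pi/4$. Consequently
$\sin\theta=\sin(2\theta)/(2\cos\theta)\le\sqrt2\,\eps$.
\end{proof}

\end{document}
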